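# Profile-Ranging LSH for Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2018) introduced RANGE-LSH for maximum inner product search (MIPS). It groups items by 2-norm so that each group can be normalized by a smaller constant. We ask how small that constant can become if items are grouped by their entire *profile*, the sorted list $x^*$ of their coordinate magnitudes. The answer is Hilbert's bilinear form
$$H(q,x)=\sum_{i,j\ge1}\frac{q^*_i\,x^*_j}{\max(i,j)}.$$
For every pair of profiles and every sufficiently small gap $\sigma$ in inner product, the best dimension-free hashing exponent is $\rho=1-\Theta(\sigma/H)$, with absolute constants. A truncation of $H$ covers larger gaps. The form never exceeds $4\|q\|_2\|x\|_2$, and it can be smaller than every Hölder bound by a polynomial factor in the dimension. We also give an index, PROFILE-LSH, which finds the exact maximizer with high probability and normalizes each item by its own $H(q,x)$, up to a constant factor.

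## 1 Introduction

In maximum inner product search, a dataset $\mathcal S\subset\mathbb R^d$ of $n$ items is preprocessed so that, for a query $q$, one can quickly find an item attaining
$$S^\star=\max_{x\in\mathcal S}q^\top x .$$
The approximate version has a threshold $S_0>0$ and a factor $0<c<1$. It asks for an item with $q^\top x\ge cS_0$ whenever $S^\star\ge S_0$. We call $\sigma=(1-c)S_0$ the *gap*.

Locality sensitive hashing (LSH) solves the approximate version in time about $n^\rho$. L2-ALSH (Shrivastava and Li, 2014) and SIMPLE-LSH (Neyshabur and Srebro, 2015) first divide the items by their largest 2-norm $U$. RANGE-LSH (Yan et al., 2018) replaces $U$ by the largest 2-norm within a sub-dataset. For small normalized inner products, SIMPLE-LSH has $1-\rho=\Theta(\sigma/(\|q\|_2U))$. The data-dependent exponent of Ahle et al. (2016) is better but has the same order. The normalizing constant therefore decides the speedup.

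Less is known outside the 2-norm. For 0/1 vectors of prescribed weights, Christiani and Pagh (2017) and Ahle and Knudsen (2020) obtained better exponents, with matching lower bounds in several regimes. Andoni, Błasiok and Filtser (2023) estimated inner products in any symmetric norm, using interactive protocols whose cost carries a factor $\log d$. To our knowledge, the order of $1-\rho$ has not been determined for general real profiles.

Any partition that ignores the positions and signs of coordinates is at best a partition by profile. We determine what this finest form of ranging achieves.

- We construct a hash family with $\rho\le1-\kappa$ whenever $\sigma\ge200\kappa H_\kappa$. Here $H_\kappa$ keeps the terms of $H$ with $|\ln(i/j)|\le1/\kappa$ (Theorem 1).
- We build one index for all thresholds. A similarity metric orders its buckets across sub-datasets and gives a provable stopping rule (Theorem 2).
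- We show that $\sigma\le\kappa H_\kappa/600$ forces $\rho\ge1-\kappa-o(1)$, even if all items have the same profile (Theorem 3).

The results are theoretical, and the constants are not optimized.

## 2 Locality Sensitive Hashing for MIPS

### 2.1 Asymmetric LSH

**Definition 1.** A distribution over pairs $(h_Q,h_X)$ of maps is $(S_0,cS_0,p_1,p_2)$-*sensitive* on given sets of queries and items if

- $q^\top x\ge S_0$ implies $\mathbb P[h_Q(q)=h_X(x)]\ge p_1$,
- $q^\top x\le cS_0$ implies $\mathbb P[h_Q(q)=h_X(x)]\le p_2$.

Its exponent is $\rho=\ln p_1/\ln p_2$.

We count operations on real numbers at unit cost. The notation $\tilde O$ hides powers of $\log(nd)$.

### 2.2 Profiles and Hilbert's Form

A *profile* is a nonzero, nonnegative, nonincreasing sequence with finite support. The profile $x^*$ of a vector $x\neq 0$ lists the $|x_i|$ in nonincreasing order, followed by zeros. For $0\le\kappa\le1/2$, with $1/0=\infty$, put
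$$K_{ij}=\frac{\mathbf 1\{|\ln(i/j)|\le1/\kappa\}}{\max(i,j)},\qquad H_\kappa(q,x)=\sum_{i,j}K_{ij}q^*_ix^*_j .$$
Thus $H_\kappa\le H_0=H$. We use the following version of Hilbert's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 341). For $1<p<\infty$ and $1/p+1/p'=1$,
$$\sum_{i,j}\frac{|y_i||z_j|}{\max(i,j)}\le pp'\,\|y\|_p\|z\|_{p'} .\tag{1}$$
In particular, $H(q,x)\le4\|q\|_2\|x\|_2$.

We also need two estimates on the kernel. For every $j$ and every finite $y\in[0,1/\kappa]$,
$$\sum_{i\le je^y}K_{ij}\ge\frac{1+y}4,\qquad\sum_iK_{ij}\le1+\frac1\kappa .\tag{2}$$
For the first, the indices $j/2\le i\le j$ contribute at least $1/2$, and the indices $j<i\le je^y$ contribute at least $(y-\ln2)_+$. For the second, the indices $i\le j$ contribute at most $1$, and the others at most $1/\kappa$.

## 3 Profile-Ranging LSH

We first show what ranging by a norm misses, and then construct the hash family and the index.

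### 3.1 RANGE-LSH on Mismatched Profiles

Let $d$ be a square. Suppose every item has one entry of magnitude $1$ and $d-1$ entries of magnitude $d^{-1/2}$. Suppose every query has $\sqrt d$ nonzero entries, all of magnitude $1$. Inner products are then at most $2$ in absolute value.

All items have the same norm, so RANGE-LSH has nothing to separate. At $S_0=1$ and $c=1/2$, its exponent is $1-\Theta(d^{-1/4})$. Another $p$-norm does not reduce the normalizing constant, because
$$\|x\|_p\|q\|_{p'}\ge\max(1,d^{1/p-1/2})\,d^{1/(2p')}\ge d^{1/4}.$$
In contrast, $H(q,x)\le2+2\ln d$, and Theorem 1 gives the exponent $1-\Omega(1/\log d)$.

### 3.2 The Hash Family

Fix profiles $a,b$, and consider items with $x^*\le a$ and queries with $q^*\le b$, entrywise. Write $H_\kappa=H_\kappa(b,a)$. For thresholds $0<u\le a_1$ and $0<v\le b_1$, define
$$A(u)=\#\{j:a_j\ge u\},\qquad B(v)=\#\{i:b_i\ge v\},\qquad R=\frac{\max(A,B)}{\min(A,B)} .$$
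We have $H_\kappa=\iint\sum_{i\le B,\,j\le A}K_{ij}\,du\,dv$. Applying (2) to each index on the shorter side gives
$$\iint\min(A,B)\,\bigl(1+\min(\ln R,1/\kappa)\bigr)\,du\,dv\le4H_\kappa .\tag{3}$$

At each pair of thresholds, the vector with fewer large coordinates will propose coordinates, and the other vector will check their signs. Proposals cost about $\ln R$, which is the source of the logarithm in (3). The idea is related to the coordinate sampling of Andoni, Błasiok and Filtser (2023). Hashing to the first accepted filter is a standard device; see Christiani (2017) for asymmetric filters.

**Lemma 1.** *Let $N\ge2$ be an integer and $\theta=\ln N/(64H_\kappa)$. There is a hash family such that, whenever $x^*\le a$ and $q^*\le b$,*
$$N^{-\kappa/16}\,\frac{e^{\theta q^\top x}}{64N}\le\mathbb P[h_Q(q)=h_X(x)]\le N^{\kappa/16}\,\frac{e^{\theta q^\top x}}{16N}.$$
*For profiles of length at most $d$, a hash has expected size and evaluation time $O(dN\log N+d\log d)$.*

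*Proof.* Let $D$ be the set of $(u,v)$ with $\ln R\le1/\kappa$. A *mark* is a tuple $(i,s,u,v)\in[d]\times\{\pm1\}\times D$. Give the marks the measure $\mu$ that has density $\theta/R$ in $(u,v)$ for each $(i,s)$. Define two functions on marks:

| | $\varphi$ (depends on $x$) | $\psi$ (depends on $q$) |
|---|---|---|
| $A\le B$ | $R\,\mathbf 1\{sx_i\ge u\}$ | $s\operatorname{sgn}(q_i)\,\mathbf 1\{\lvert q_i\rvert\ge v\}$ |
| $A>B$ | $s\operatorname{sgn}(x_i)\,\mathbf 1\{\lvert x_i\rvert\ge u\}$ | $R\,\mathbf 1\{sq_i\ge v\}$ |

Summing over $s$ in either row gives $\int\varphi\psi\,d\mu=\theta z$, where
$$z=\iint_D\sum_i\operatorname{sgn}(q_ix_i)\,\mathbf 1\{|x_i|\ge u,\ |q_i|\ge v\}\,du\,dv .$$
Over the whole rectangle of thresholds, this integral equals $q^\top x$. Its integrand is at most $\min(A,B)$ in absolute value. Hence (3) gives $|z-q^\top x|\le4\kappa H_\kappa$, that is,
$$|\theta z-\theta q^\top x|\le(\kappa/16)\ln N.\tag{4}$$

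Let $\Pi$ be a Poisson process of marks with intensity $\mu$, and set
$$F=\prod_{\omega\in\Pi}(1+\varphi(\omega)),\qquad f=Fe^{-\int\varphi\,d\mu}.$$
Define $G$ and $g$ from $\psi$ in the same way. Both $\int\varphi\,d\mu$ and $\int\psi\,d\mu$ are nonnegative, so $f\le F$ and $g\le G$. The Poisson product formula gives
$$\mathbb Ef=\mathbb Eg=1,\qquad\mathbb E[fg]=e^{\theta z}.$$
Let $\mathbb P'$ be the probability measure with density $fg\,e^{-\theta z}$. Under $\mathbb P'$, the process is Poisson with intensity $(1+\varphi)(1+\psi)\mu$. Marks with $\varphi=-1$ then never occur, so $\ln F\ge0$ and
$$\mathbb E'\ln F=\int(1+\varphi)(1+\psi)\ln(1+\varphi)\,d\mu .$$

Fix $(u,v)$ and sum the integrand over $(i,s)$, including the factor $1/R$ from $\mu$. At most $A$ pairs $(i,s)$ have $\varphi>0$.

- If $A\le B$, these pairs have $\varphi=R$ and $\psi\le1$. The sum is at most $2A(1+R)\ln(1+R)/R\le4A(1+\ln R)$.
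- If $A>B$, these pairs have $\varphi=1$, and $\sum_{i,s}\psi\le RB=A$ with $\psi\ge0$. The sum is at most $2\ln2\cdot2A/R\le4B$.

By (3), $\mathbb E'\ln F\le16\theta H_\kappa=(\ln N)/4$. The same bound holds for $G$ by symmetry. Markov's inequality gives $\mathbb P'[f\le N,\ g\le N]\ge1/2$. Therefore
$$\tfrac12e^{\theta z}\le\mathbb E[\min(f,4N)\min(g,4N)]\le e^{\theta z}.\tag{5}$$

A *filter* consists of $\Pi$ and two independent uniform numbers $\xi,\xi'\in[0,4N]$. The item accepts it if $\xi<f$, and the query accepts it if $\xi'<g$. Draw $N$ independent filters, and hash each vector to the first one it accepts. If there is none, use a dummy value, which differs between items and queries.

Each side accepts a given filter with probability at most $1/(4N)$. So, for any filter, the probability that neither side accepts an earlier one is at least $1/2$. If $p_*$ is the probability that both accept a given filter, the collision probability thus lies in $[Np_*/2,Np_*]$. By (5),
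$$\frac{e^{\theta z}}{32N^2}\le p_*\le\frac{e^{\theta z}}{16N^2}.$$
Together with (4), this proves the collision bounds.

Finally, $H_\kappa\ge a_1b_1$, so a filter has at most $2d\theta a_1b_1\le d\ln N$ marks in expectation. The integral $\int\varphi\,d\mu$ is the sum of a fixed piecewise linear function over the values $|x_i|$, and is computed once in time $O(d\log d)$. The same holds for $\psi$. ∎

**Theorem 1.** *Let $0<\kappa\le1/2$, $0<S_0\le a^\top b$ and $\sigma\ge200\kappa H_\kappa(b,a)$. On the items with $x^*\le a$ and the queries with $q^*\le b$, there is an $(S_0,cS_0,p_1,p_2)$-sensitive family with $p_1\ge e^{-O(1/\kappa)}$ and $\rho\le1-\kappa$.*

*Proof.* Take $N=\lceil e^{6/\kappa}\rceil$ in Lemma 1. Let $p_1$ be its lower bound at $S_0$, and $p_2$ its upper bound at $cS_0$. By (3), $a^\top b=\iint\min(A,B)\le4H_\kappa$, so $p_1<1$. Moreover,
$$\ln\frac1{p_1}\le\frac{33}{32}\ln N+\ln64,\qquad\ln\frac{p_1}{p_2}\ge3\kappa\ln N-\ln4 .$$
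Since $\kappa\ln N\ge6$ and $2\kappa\le1$, it follows that $\ln(p_1/p_2)\ge2\kappa\ln(1/p_1)$. Hence $\rho\le1/(1+2\kappa)\le1-\kappa$. ∎

The condition $S_0\le a^\top b$ costs nothing, since otherwise no pair reaches the threshold.

### 3.3 The Index and Its Similarity Metric

To limit the number of sub-datasets we round the profiles, in the spirit of the level vectors of Andoni et al. (2017). Let $\lceil y\rceil_4$ be the least integer power of $4$ that is at least $y$, with $\lceil0\rceil_4=0$. For $j\le d$ with $2^l\le j<2^{l+1}$, define
$$\bar x_j=\max_{0\le h\le l}4^{h-l}\lceil x^*_{2^h}\rceil_4 .$$

**Lemma 2.** *The sequence $\bar x$ is a profile with $x^*\le\bar x$. Given $\bar x_1$, there are at most $d$ possibilities for $\bar x$. Moreover, $H(\bar q,\bar x)\le256H(q,x)$.*

*Proof.* The term $h=l$ gives $x^*\le\bar x$. From one dyadic block to the next, $\bar x$ either stays the same or is divided by $4$. This leaves at most $2^{\lfloor\log_2d\rfloor}$ possibilities. For $2^L\le J<2^{L+1}$,
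$$\sum_{j\le J}\bar x_j\le\sum_{l\le L}2^l\sum_{h\le l}4^{h-l+1}x^*_{2^h}\le8\sum_{h\le L}2^hx^*_{2^h}\le16\sum_{j\le J}x^*_j .$$
The kernel $1/\max(i,j)$ is nonincreasing in each index. Summation by parts therefore shows that rounding either argument increases $H$ by a factor of at most $16$. ∎

Assume that the items are nonzero, and let $\Delta$ be the ratio of their largest to their smallest $\infty$-norm. They have $m\le d(2+\log_4\Delta)$ distinct rounded profiles. Fix $0<\gamma<1/2$, and put
$$N=\lceil n^\gamma\rceil,\qquad\ell=\lceil2\ln n\rceil,\qquad T=64\ell N .$$

As in RANGE-LSH, buckets from different sub-datasets need a common probing order. For item profile $a$, query profile $b$ and table number $\tau\le T$, we use the similarity metric
$$\hat s(a,\tau)=\frac{\ln(T/\tau)}{\theta_a},\qquad\theta_a=\frac{\ln N}{64H(b,a)} .$$
It is roughly the inner product above which an item is likely to appear in the first $\tau$ tables.

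**Algorithm 1. PROFILE-LSH: Index Building**

1. Partition $\mathcal S$ into the sub-datasets $\mathcal S_a=\{x:\bar x=a\}$.
2. For each $\mathcal S_a$ and each rounded profile $b$ with $b_1=1$, build $T$ independent hash tables, using Lemma 1 with $\kappa=0$.

**Algorithm 2. PROFILE-LSH: Query Processing**

1. Scale $q$ so that $\|q\|_\infty=1$, and select the tables for $b=\bar q$.
2. Visit the pairs $(a,\tau)$ in decreasing order of $\hat s$. For each pair, compute the inner products of $q$ with the items in its bucket.
3. Stop when the tables run out or the next $\hat s$ is below the best inner product found. If $n$ bucket entries have been read before then, finish by a linear scan.
4. Return the best item found.

**Theorem 2.** *PROFILE-LSH uses expected space $\tilde O(dn^{1+\gamma}+d^2mn^{2\gamma})$. For each query $q\ne0$ with $S^\star\ge0$, it returns an exact maximizer with probability at least $1-1/n$, in expected time*
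$$\tilde O\Bigl(dmn^{2\gamma}+d\sum_{x\in\mathcal S}n^{-\gamma(S^\star-q^\top x)/(2^{14}H(q,x))}\Bigr).$$

*Proof.* Call a table *early* if its $\hat s$ is at least $S^\star$. The sub-dataset $\mathcal S_a$ has $T_a=\lfloor Te^{-\theta_aS^\star}\rfloor$ early tables. The best value found never exceeds $S^\star$, so the algorithm either visits all early tables or performs a linear scan.

Let $x^\star\in\mathcal S_a$ be a maximizer. It collides with $q$ in each table with probability at least $e^{\theta_aS^\star}/(64N)$. That number is at most $1$, so $Te^{-\theta_aS^\star}\ge\ell\ge1$ and $T_a\ge Te^{-\theta_aS^\star}/2$. The early tables therefore miss $x^\star$ with probability at most $e^{-\ell/2}\le1/n$. If they find it, no later table is visited.

The expected number of early collisions with an item $x$ of any sub-dataset $\mathcal S_a$ is at most
$$T_a\frac{e^{\theta_aq^\top x}}{16N}\le4\ell\,e^{-\theta_a(S^\star-q^\top x)} .$$
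By Lemma 2, $\theta_a\ge\gamma\ln n/(2^{14}H(q,x))$. The linear scan at most doubles the number of inner products computed, and the event of a miss adds $O(1)$ of them in expectation. Ordering the $mT$ tables and hashing $q$ takes expected time $\tilde O(dmn^{2\gamma})$.

Each item is stored in at most $dT$ tables. There are at most $dmT$ hash functions, each of expected size $\tilde O(dN)$. This gives the space bound. ∎

## 4 A Matching Lower Bound

In a fixed dimension, a hash can guess the query and reach $\rho=0$ with a minute $p_1$. Lower bounds must therefore let the dimension grow and exclude exponentially small collision probabilities (O'Donnell, Wu and Zhou, 2014).

The *dilution* $a^{[t]}$ repeats every entry of $a$ exactly $t$ times and divides by $\sqrt t$. Diluting both profiles preserves their inner product, their 2-norms and the integral in (3). The collision bounds of Lemma 1 use $H_\kappa$ only through (3). Thus Theorem 1 is *dimension-free*: it holds on every dilution with the same $\sigma$, $p_1$ and $p_2$. We now show that it is optimal in this sense, up to a constant factor in the gap.

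The tool is a reverse hypercontractive inequality. Such inequalities go back to Borell (1982) and Mossel et al. (2006), and Aumüller et al. (2018) applied the one for the Boolean cube to asymmetric hashing. We need one for a distribution built from the kernel $K$.

Fix $0<\kappa\le1/2$, an integer $k$ and $0<\lambda<1/k$. Let $\pi$ be the distribution on $\{0,\dots,k\}$ with $\pi(i)=\lambda$ for $i\ge1$. Put $w_{ij}=\kappa K_{ij}/180$ for $1\le i,j\le k$, and $w_{ij}=0$ if $ij=0$. Let $r_i=\sum_jw_{ij}$ and $W=\sum_ir_i$. Define
$$P(i,j)=\lambda w_{ij}+\pi(i)\pi(j)(1-r_i-r_j+\lambda W).$$
By (2), $r_i\le1/120$, so $P(i,j)\ge\lambda w_{ij}\ge0$. Summing over either index shows that both marginals of $P$ equal $\pi$.

**Lemma 3.** *Let $\alpha=1-\kappa/2$ and $(I,J)\sim P^{\otimes L}$, where $L\ge1$. For all nonnegative $f,g$,*
$$\mathbb E[g(I)f(J)]\ge(\mathbb E\,g(I)^\alpha)^{1/\alpha}\,(\mathbb Ef(J)^\alpha)^{1/\alpha}.$$

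*Proof.* It suffices to treat $L=1$. Indeed, for larger $L$, condition on the first coordinate and apply the induction hypothesis. Then apply the case $L=1$ to the two conditional $\alpha$-norms.

Normalize so that $\mathbb Ef=\mathbb Eg=1$. The definition of $P$ gives
$$\mathbb E[g(I)f(J)]=1+\lambda\sum_{i,j}w_{ij}(g_i-1)(f_j-1).$$
Put $\beta=1-\alpha$ and $\Phi(y)=\alpha y+\beta-y^\alpha\ge0$. Then $\mathbb Ef^\alpha=1-\mathbb E\Phi(f)\in[0,1]$, and likewise for $g$. The right side of the lemma is thus at most $1-\frac12(\mathbb E\Phi(f)+\mathbb E\Phi(g))$. It remains to prove
$$2\sum_{i,j}w_{ij}(1-g_i)(f_j-1)\le\sum_{j\ge1}\Phi(f_j)+\sum_{i\ge1}\Phi(g_i).\tag{6}$$

We use two scalar bounds:
$$\Phi(y)\ge\tfrac12\alpha\beta(1-y)^2\qquad(0\le y\le1),\tag{7}$$
$$\alpha\beta z(y-1)\le\Phi(y)+\alpha\beta z(e^{2z}-1)\qquad(y\ge0,\ 0\le\beta z\le\tfrac12).\tag{8}$$
Bound (7) follows from $\Phi(1)=\Phi'(1)=0$ and $\Phi''\ge\alpha\beta$ on $(0,1]$. For (8), the concave function $\alpha\beta z(y-1)-\Phi(y)$ is maximized at $y=(1-\beta z)^{-1/\beta}\le e^{2z}$, and $\Phi\ge0$ there.

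For $1\le i,j\le k$, let $y_i=(1-g_i)_+\in[0,1]$ and $z_j=\frac1{32}\sum_iK_{ij}y_i$. By (2), $\beta z_j\le1/2$. For each integer $p\ge2$, inequality (1) and $pp'\le2p$ give
$$\sum_jz_j^p\le(p/16)^p\sum_iy_i^p\le(p/16)^p\sum_iy_i^2 .$$
Expanding the exponential and using $p^p/p!\le e^p$, we obtain
$$\sum_jz_j(e^{2z_j}-1)\le\sum_{p\ge2}\frac p2\Bigl(\frac e8\Bigr)^p\sum_iy_i^2\le\frac12\sum_iy_i^2 .$$
Since $\alpha\beta\ge3\kappa/8$, we have $2w_{ij}\le\alpha\beta K_{ij}/32$. Now (8) and (7) give
$$2\sum_{i,j}w_{ij}(1-g_i)_+(f_j-1)_+\le\sum_{j:f_j>1}\alpha\beta z_j(f_j-1)\le\sum_{j:f_j>1}\Phi(f_j)+\sum_{i:g_i<1}\Phi(g_i).$$
Add the same inequality with $f$ and $g$ exchanged. The two together cover all positive terms on the left of (6), and they use each term on the right at most once. ∎

**Theorem 3.** *Let $a,b$ be profiles, $0<\kappa\le1/2$, $0<S_0\le a^\top b/4$ and $\sigma\le\kappa H_\kappa(b,a)/600$. For all large $t$, there are $d=O(t)$ and $\varepsilon_t=e^{-\Omega(t)}$ with the following property. Every family that is $(S_0,cS_0,p_1,p_2)$-sensitive on the items with $x^*=a^{[t]}$ and the queries with $q^*=b^{[t]}$ in $\mathbb R^d$ satisfies*
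$$p_1\le(p_2+\varepsilon_t)^{1-\kappa}+\varepsilon_t .$$
*The implied constants depend on $a,b,\kappa$. In particular, $\rho\ge1-\kappa-o(1)$ whenever $e^{-o(t)}\le p_2\le1/2$.*

*Proof.* Let $a$ and $b$ be supported on $[k]$, and put $a_0=b_0=0$. Set $\eta=\min(\kappa H_\kappa/12000,\ a^\top b/12)$. Choose an integer $M\ge k$ with $\|a\|_1\|b\|_1/(9M)\le\eta/2$. Take $\lambda=1/(3M)$ and $L=Mt$.

Call a string in $\{0,\dots,k\}^L$ *good* if each nonzero symbol occurs at most $t/2$ times. A good string $J$ defines an item, and a good string $I$ defines a query, on three groups of coordinates.

1. The first group holds $t_0=\lceil t(S_0+\eta)/a^\top b\rceil$ aligned copies of $a/\sqrt t$ and $b/\sqrt t$. For large $t$ we have $t_0\le t/2$, and this group contributes between $S_0+\eta$ and $S_0+2\eta$ to $q^\top x$.
2. The second group has $L$ coordinates. Its $l$-th coordinate is $a_{J_l}/\sqrt t$ in the item and $-b_{I_l}/\sqrt t$ in the query.
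3. The third group holds the entries still needed to make the profiles exactly $a^{[t]}$ and $b^{[t]}$. Items and queries use disjoint coordinates for these.

Thus $d=(M+3k)t$ suffices. The second group contributes $-Z$ to $q^\top x$, where $Z=t^{-1}\sum_lb_{I_l}a_{J_l}$.

We compare two laws of $(I,J)$. Under $(\pi\otimes\pi)^{\otimes L}$ we have $\mathbb EZ\le\eta/2$. Under $P^{\otimes L}$ we have
$$\mathbb EZ\ge M\lambda\sum_{i,j}w_{ij}b_ia_j=\frac{\kappa H_\kappa}{540}>\frac{11\kappa H_\kappa}{6000}\ge\sigma+2\eta .$$
Under either law, each nonzero symbol occurs $t/3$ times in expectation. By Hoeffding's inequality, except with probability $\varepsilon_t=e^{-\Omega(t)}$, both strings are good and

- $q^\top x\ge S_0$ under the first law,
- $q^\top x\le S_0-\sigma=cS_0$ under the second law.

Give strings that are not good a hash value that collides with nothing on the other side. For a fixed hash pair, let $C_1$ and $C_2$ be the collision probabilities under the two laws. Averaging over the family,
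$$\mathbb EC_1\ge p_1-\varepsilon_t,\qquad\mathbb EC_2\le p_2+\varepsilon_t .$$

For each hash value $h$, let $m_h$ be the product of the $\pi^{\otimes L}$-measures of its query bucket and its item bucket. Then $C_1=\sum_hm_h$, and $\sum_h\sqrt{m_h}\le1$ by Cauchy–Schwarz. Lemma 3, applied to the indicators of the buckets, gives $C_2\ge\sum_hm_h^{1/\alpha}$.

Let $\zeta=\alpha/(2-\alpha)$, so that $\zeta/\alpha+(1-\zeta)/2=1$ and $\zeta\ge1-\kappa$. Hölder's inequality gives
$$C_1\le\Bigl(\sum_hm_h^{1/\alpha}\Bigr)^\zeta\Bigl(\sum_hm_h^{1/2}\Bigr)^{1-\zeta}\le C_2^{1-\kappa}.$$
Averaging over the family and applying Jensen's inequality completes the proof. ∎

For profiles of length $k$, we have $H_\kappa=H$ once $\kappa\ln k\le1$. So if $S_0\le a^\top b/4$ and $\sigma\le H/(600\max(2,\ln k))$, Theorems 1 and 3 show that the best dimension-free exponent satisfies
$$\frac{\sigma}{200H(b,a)}\le1-\rho\le\frac{600\,\sigma}{H(b,a)} .$$
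All the hard items have one profile, so no partition by magnitudes can improve this order. The bound does not cover hash functions fitted to the positions and signs in a particular dataset.

## 5 Extension to Symmetric Norms

We now show that the same index adapts to every symmetric norm, meaning every norm invariant under permutations and sign changes of the coordinates. Let $\|\cdot\|$ be such a norm on $\mathbb R^d$, with dual $\|\cdot\|_*$. Write $x^{\downarrow\nu}=(x^*_\nu,x^*_{2\nu},\dots)$. Let $\nu$ be the least positive integer such that
$$\|x^{\downarrow\nu}\|\le\tfrac12\|x\|\quad\text{and}\quad\|q^{\downarrow\nu}\|_*\le\tfrac12\|q\|_*\qquad\text{for all }x,q .$$
We always have $2\le\nu\le d+1$.

**Theorem 4.** *For $0\le\kappa\le\min(1/2,1/\ln\nu)$,*
$$\frac{\ln\nu}8\le\max_{\|x\|=\|q\|_*=1}H_\kappa(q,x)\le4(1+\ln\nu).$$

*Proof.* Split the terms with $j\ge i$ into the ranges $i\nu^l\le j<i\nu^{l+1}$. On each range, $\sum1/j\le1+\ln\nu$. These terms therefore total at most
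$$(1+\ln\nu)\sum_{l\ge0}(q^*)^\top x^{\downarrow\nu^l}\le(1+\ln\nu)\sum_{l\ge0}2^{-l}.$$
The terms with $i\ge j$ are bounded in the same way, using the dual norm.

For the lower bound, one of the two defining inequalities fails at $\nu-1$. By symmetry, suppose it is the first. Duality and rearrangement give unit vectors $x,q$ with $\sum_iq^*_ix^*_{(\nu-1)i}>1/2$. By (2),
$$H_\kappa(q,x)\ge\sum_iq^*_ix^*_{(\nu-1)i}\sum_{j\le(\nu-1)i}K_{ij}\ge\frac{1+\ln(\nu-1)}8\ge\frac{\ln\nu}8 .\qquad∎$$

In Theorem 2, one may thus replace $H(q,x)$ by $O(\ln\nu)\|q\|_*\|x\|$. The norm can be chosen separately for each item and query, and the index does not need to know it. In the other direction, Theorem 3 shows that the factor $\ln\nu$ is necessary on the dilutions of the pair constructed above.

## 6 Conclusions

Ranging by magnitudes can reduce the normalizing constant of hashing-based MIPS to Hilbert's form of the two profiles. For small gaps, no dimension-free hash family improves on this by more than a constant factor. PROFILE-LSH attains this normalization item by item, with one index for all thresholds. Our constants are large, so Euclidean methods remain preferable when $H(q,x)$ is comparable to $\|q\|_2\|x\|_2$. The sharp constants, and the best normalization for an index of linear size, remain open.
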